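# Solvability Sets of Systems of Generalized Equilibrium Problems and of K-Mappings, and the Dimension of the Space

Claude

*Autonomous unpublished manuscript*

**Abstract :** A system of two generalized equilibrium problems with inverse strongly monotone mappings contains two step sizes. We ask for which pairs in the usual admissible rectangle it has a solution. In a Hilbert space of dimension at least three, the sets that occur are exactly the $F_\sigma$ subsets of the rectangle. In dimension at most two, exceptional sets of zero length are removable, so three is the critical dimension. We also consider the K-mapping of $N\ge2$ nonexpansive mappings with independent weights. The least dimension in which the weights admitting a fixed point can form any $F_\sigma$ subset of any compact cube in $(0,1)^N$ lies between $\lfloor N/2\rfloor-1$ and $\min\{N+1,\frac{15}{16}N+19\}$. Thus it grows linearly, but is eventually smaller than the number of weights.

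**Keywords :** system of generalized equilibrium problems; K-mapping; nonexpansive mapping; inverse strongly monotone mapping; $F_\sigma$ set; covering dimension.

**2020 Mathematics Subject Classification :** 47H09; 47J20; 49J40; 54F45.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A mapping $F$ is *$\zeta$-inverse strongly monotone* ($\zeta$-ism), where $\zeta>0$, if $\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$ on its domain. All bifunctions $G:C\times C\to\mathbb R$ satisfy the usual conditions: $G(x,x)=0$, $G(x,y)+G(y,x)\le0$, $G$ is upper hemicontinuous in the first variable, and it is convex and lower semicontinuous in the second.

In 2013, Jeong [1] studied the problem of finding $(x,y)\in C\times C$ with

$$\begin{cases}G_1(x,z)+\langle F_1y,z-x\rangle+\frac1{\mu_1}\langle x-y,z-x\rangle\ge0,&\forall z\in C,\\ G_2(y,z)+\langle F_2x,z-y\rangle+\frac1{\mu_2}\langle y-x,z-y\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.1}$$

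Here $F_i:C\to H$ is $\zeta_i$-ism and $\mu=(\mu_1,\mu_2)\in\mathcal R:=(0,2\zeta_1)\times(0,2\zeta_2)$.

Earlier, Kangtunyakarn and Suantai [2] had introduced the *K-mapping* of nonexpansive mappings $T_1,\dots,T_N$. In terms of the $\frac12$-ism mappings $M_j=I-T_j$, it is

$$K_\lambda=(I-\lambda_NM_N)\cdots(I-\lambda_1M_1),\qquad\lambda\in(0,1)^N.\tag{1.2}$$

In 2015, Rodjanadid [3] combined both objects in a hybrid iterative method. The convergence theorem assumes, in particular, that (1.1) is solvable, and [3, Example 3.6] lists $\mu_i=\zeta_i/4$ among the iteration parameters. But changing $\mu$ changes the problem itself. This leads us to the *solvability sets*

$$\Sigma=\{\mu\in\mathcal R:\text{(1.1) has a solution}\},\qquad\Lambda=\{\lambda\in(0,1)^N:Fix(K_\lambda)\ne\emptyset\},$$

where the $T_j$ need not have a common fixed point. *Which sets can these be, and how does the answer depend on the dimension of $H$?*

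The two questions are linked. Take $N=2$, $C=H$, $G_1=G_2=0$ and

$$F_1=\frac{M_2}{2\zeta_1},\qquad F_2=\frac{M_1}{2\zeta_2},\qquad\mu=(2\zeta_1\lambda_2,\,2\zeta_2\lambda_1).\tag{1.3}$$

Then (1.1) is solvable exactly when $K_\lambda$ has a fixed point.

Examples of De Pierro [4] and of Baillon, Combettes and Cominetti [5] show that the existence of a fixed point can depend on a relaxation parameter. The closest earlier result is due to Komisarski and Paszkiewicz [6]. They considered three or more projections relaxed by *one common* parameter in $[0,1]$. They proved that, when $\dim H\ge3$, the solvability sets are exactly the $F_\sigma$ sets containing $0$.

In this paper the parameters are independent, and the dimension becomes the main issue. We prove that every $F_\sigma$ subset of $\mathcal R$ occurs as $\Sigma$ if and only if $\dim H\ge3$. Necessity follows from a removability theorem in the plane.

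For $N\ge2$, let $d(N)$ be the least $d$ with the following property: whenever $0<a<b<1$ and $S\subset[a,b]^N$ is $F_\sigma$, some nonexpansive $T_1,\dots,T_N:\mathbb R^d\to\mathbb R^d$ satisfy $\Lambda\cap[a,b]^N=S$. Such cubes are the ranges of the weights in [3]. We show that $d(2)=3$ and

$$\lfloor N/2\rfloor-1\le d(N)\le\min\{N+1,\ \tfrac{15}{16}N+19\}.\tag{1.4}$$

So, in contrast with [6], no fixed dimension serves all $N$. On the other hand, the value $N+1$, which is correct for $N=2$, is wrong for large $N$. We do not determine $d(N)$ exactly for $N\ge3$.

## 2 Preliminaries

A *$\lambda$-cycle* of $M_1,\dots,M_N$ is a sequence $z_0,\dots,z_N=z_0$ with $z_j=z_{j-1}-\lambda_jM_jz_{j-1}$. Cycles correspond to fixed points of $K_\lambda$.

A mapping $F$ is $\zeta$-ism exactly when $I-2\zeta F$ is nonexpansive. By Kirszbraun's theorem, it then has a $\zeta$-ism extension to $H$, and this extension is maximal monotone.

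**Lemma 2.1** ([7])**.** *For a bifunction $G$, put $A_Gx=\{a\in H:G(x,z)\ge\langle a,z-x\rangle\ \forall z\in C\}$ if $x\in C$, and $A_Gx=\emptyset$ otherwise. Then $A_G$ is maximal monotone.*

Extend $F_i$ to $H$ and put $A_i=A_{G_i}$. Then (1.1) becomes

$$\begin{gathered}y-x=\mu_1(a_1+f_1)=-\mu_2(a_2+f_2),\\ a_1\in A_1x,\quad a_2\in A_2y,\quad f_1=F_1y,\quad f_2=F_2x.\end{gathered}\tag{2.1}$$

We allow arbitrary maximal monotone $A_i$ in (2.1), and keep the notation $\Sigma$. The points $x$ occurring in solutions are the fixed points of the nonexpansive mapping

$$\Gamma_\mu=(I+\mu_1A_1)^{-1}(I-\mu_1F_1)(I+\mu_2A_2)^{-1}(I-\mu_2F_2).$$

**Lemma 2.2.** *The set of parameters for which $\Gamma_\mu$, or $K_\lambda$, has a fixed point of norm at most $R$ is relatively closed. Hence $\Sigma$ and $\Lambda$ are $F_\sigma$ sets.*

*Proof.* Let $\mu^n\to\mu$ and $x_n=\Gamma_{\mu^n}x_n$ with $\|x_n\|\le R$. We may assume that $x_n\rightharpoonup x$. Resolvents depend continuously on their parameter, so $\|x_n-\Gamma_\mu x\|\le\|x_n-x\|+o(1)$. Opial's property gives $\Gamma_\mu x=x$. The proof for $K_\lambda$ is the same. □

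For $\mu\in\mathcal R$, the quadratic form

$$q_\mu(v,f_1,f_2)=\tfrac12\|v-\mu_1f_1\|^2+\tfrac12\|v+\mu_2f_2\|^2+\sum_{i=1}^2\mu_i\big(\zeta_i-\tfrac{\mu_i}2\big)\|f_i\|^2$$

is positive definite. The linear equations in the first line of (2.1) imply

$$\begin{aligned}&\mu_1\big(\langle a_1,x\rangle+\langle f_1,y\rangle-\zeta_1\|f_1\|^2\big)\\&\qquad+\mu_2\big(\langle a_2,y\rangle+\langle f_2,x\rangle-\zeta_2\|f_2\|^2\big)=-q_\mu(y-x,f_1,f_2).\end{aligned}\tag{2.2}$$

**Lemma 2.3.** *Two solutions of (2.1) with the same $\mu$ have the same $y-x$, $a_1$, $a_2$, $f_1$ and $f_2$.*

*Proof.* Apply (2.2) to their difference. The left side is nonnegative, so the argument of $q_\mu$ vanishes. The $a_i$ are then determined by (2.1). □

**Lemma 2.4.** *Let $\dim H<\infty$. Suppose that $\mu^0\in\mathcal R\setminus\Sigma$ and that $\Sigma$ is dense in a neighbourhood of $\mu^0$. Then there are a unit vector $e$ and numbers $\alpha_1,\alpha_2$ such that*

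$$\langle a,e\rangle\le\alpha_i\quad(a\in\operatorname{ran}A_i),\qquad\langle f,e\rangle\le-\alpha_i\quad(f\in\operatorname{ran}F_i).$$

*Equality holds for the vectors $a_i,f_i$ of every solution, for every $\mu\in\mathcal R$. In particular, $y-x\perp e$.*

*Proof.* Take solutions $(x_n,y_n)$ for parameters $\mu^n\to\mu^0$. By Lemma 2.2, $\|x_n\|\to\infty$, and we may assume that $x_n/\|x_n\|\to e$.

Fix one point in each of the four graphs, with values $a_i'\in\operatorname{ran}A_i$ and $f_i'\in\operatorname{ran}F_i$. Compare these points with the $n$th solution, using monotonicity of $A_i$ and inverse strong monotonicity of $F_i$. Multiply the inequalities with index $i$ by $\mu_i^n$ and add. Writing $\omega_n=(y_n-x_n,F_1y_n,F_2x_n)$, we get from (2.1) and (2.2)

$$q_{\mu^n}(\omega_n)+\sum_i\mu_i^n\langle a_i'+f_i',x_n\rangle\le c(1+\|\omega_n\|),$$

with $c$ independent of $n$. The forms $q_{\mu^n}$ are uniformly positive definite, so the sum over $i$ is bounded above. Dividing by $\|x_n\|$ gives $\sum_i\mu_i^0\langle a_i'+f_i',e\rangle\le0$.

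Hence $\alpha_i=\sup\langle\operatorname{ran}A_i,e\rangle$ and $\beta_i=\sup\langle\operatorname{ran}F_i,e\rangle$ are finite, and the linear function $\ell(\mu)=\sum_i\mu_i(\alpha_i+\beta_i)$ satisfies $\ell(\mu^0)\le0$. Any solution for a parameter $\mu$ gives

$$0=\sum_i\mu_i\langle a_i+f_i,e\rangle\le\ell(\mu).$$

By density, $\ell\ge0$ near $\mu^0$, so $\ell=0$. All the assertions follow. □

The next lemma uses one extra coordinate to filter cycles. This idea is present in the projection examples of [4, 5, 6, 8]. We need a smooth version that acts at several places in the cycle.

**Lemma 2.5.** *Let $M_1,\dots,M_N$ be $\frac12$-ism on $\mathbb R^k$ and let $J\subset\{1,\dots,N\}$. For $j\in J$, suppose that $M_jz=D_jz-c_j$, with $D_j$ symmetric and $\frac12I\le D_j\le I$, and let $X_j\subset\mathbb R^k$ be $\sigma$-compact.*

*Then there are $\frac12$-ism mappings $\widetilde M_j$ on $\mathbb R^{k+1}$ which, for each $\lambda\in(0,1)^N$, have a $\lambda$-cycle exactly when the $M_j$ have one with $z_{j-1}\in X_j$ for all $j\in J$. For $j\notin J$ we have $\widetilde M_j(z,u)=(M_jz,0)$. For $j\in J$, $\widetilde M_j$ is the gradient of a $C^\infty$ convex function.*

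*Proof.* Fix $j\in J$ and write $X_j$ as an increasing union of compact sets $Z_i$. For each $i$, choose countably many $\chi\in C_c^\infty(\mathbb R^k\setminus Z_i)$ with $0\le\chi\le1$, such that at each point outside $Z_i$ one of them equals $1$. Enumerate all the functions $i\chi$ as $\psi_1,\psi_2,\dots$. Then $\sup_l\psi_l(z)<\infty$ exactly when $z\in X_j$.

Let $\vartheta(s)=0$ for $s\le0$ and $\vartheta(s)=\int_0^se^{-1/t}\,dt$ for $s>0$. Put

$$g_j(z,u)=\sum_l\varepsilon_l\,\vartheta(\psi_l(z)-u).$$

Choose $\varepsilon_l>0$ so small that the series converges locally uniformly with all derivatives, $\|\nabla^2g_j\|\le1$, and $\sum_l\varepsilon_l\sup\|\nabla^2\psi_l\|\le\frac12$. Since $\vartheta''\ge0$ and $0\le\vartheta'\le1$, we have $\nabla^2g_j\ge-\frac12(I\oplus0)$. Thus $\widetilde M_j=(M_j,0)+\nabla g_j$ is the gradient of a function whose Hessian lies between $0$ and $2I$. It is therefore $\frac12$-ism.

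Moreover $\partial_ug_j\le0$. Equality holds exactly when $u\ge\sup_l\psi_l(z)$, and then $\nabla g_j=0$.

Along a cycle of the $\widetilde M_j$, the last coordinate gives $\sum_{j\in J}\lambda_j\partial_ug_j(z_{j-1},u_{j-1})=0$. Every term vanishes, so $(z_j)$ is a cycle of the required kind. Conversely, such a cycle lifts to any sufficiently large constant height $u$. □

Below, a compactum is a compact metric space, and its dimension is the covering dimension. A map is *light* if its fibres are totally disconnected.

**Lemma 2.6** ([9, 10, 11, 12])**.** *All maps in this statement are continuous.*

*(i) A compactum which is a countable union of compacta of dimension at most $k$ has dimension at most $k$.*

*(ii) If there is a light map from a compactum $X$ into $\mathbb R^k$, then $\dim X\le k$.*

*(iii) If a compactum $X$ has maps with arbitrarily small fibres onto compacta of dimension at most $k$, then $\dim X\le k$.*

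*(iv) Every map between compacta factors as $\ell\circ\pi$. Here $\ell$ is light, $\pi$ maps onto a compactum, and the fibres of $\pi$ are the components of the original fibres.*

*(v) If a surjection $X\to Y$ between finite-dimensional compacta has contractible fibres, then $\dim Y\le\dim X$.*

*(vi) (Bing) For $N\ge2$, every $N$-cube contains an $(N-1)$-dimensional hereditarily indecomposable continuum, that is, one in which no subcontinuum is the union of two proper subcontinua.*

The last lemma draws on the theory of superpositions. The staggered grids come from Kolmogorov [13]. For the category argument and the change of variable at the end, see Kahane [14].

**Lemma 2.7.** *Let $\rho=\lfloor n/4\rfloor$ and $m=2\rho+2$. On any compact cube in $\mathbb R^n$ there are Lipschitz maps $h_1,\dots,h_4$ into $\mathbb R^m$ such that every point $t$ satisfies $h_c^{-1}(h_c(t))=\{t\}$ for some $c$.*

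*Proof.* We work on $[0,1]^n$ with the maximum norm, and scalar functions act coordinatewise. Let $\mathcal F$ be the set of continuous nondecreasing self-maps of $[0,1]$. Let $\mathcal L_0$ consist of the maps $[0,1]^n\to\mathbb R^m$ with Lipschitz constant less than $1$ whose range is covered by finitely many Lipschitz images of $[0,1]^{\rho+1}$. Let $\mathcal L$ be its uniform closure. The space $(\mathcal F\times\mathcal L)^4$ is nonempty and complete.

For $\delta>0$, let $\mathcal G_\delta$ consist of the tuples $(\varphi_c,L_c)_{c\le4}$ such that for every $t$ there is a $c$ with

$$L_c\varphi_c(t')=L_c\varphi_c(t)\ \Longrightarrow\ \|t'-t\|<\delta.\tag{2.3}$$

By compactness, $\mathcal G_\delta$ is open. To prove that it is dense, start from a tuple with all $L_c\in\mathcal L_0$.

Divide $[0,1]$ into many equal intervals, coloured cyclically $1,2,3,4$. Call the interiors of those of colour $c$ the *$c$-gaps*. For every $t$ there is a $c$ such that at most $\rho$ coordinates of $t$ lie in $c$-gaps. After a small perturbation, $\varphi_c$ is strictly increasing on the $c$-gaps and constant on each component of their complement. If the division is fine enough, there is $\sigma>0$ such that $|s-s'|\ge\delta$ implies $|\varphi_c(s)-\varphi_c(s')|\ge\sigma$.

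Fix $c$ and write $L=L_c$. Let $V$ be the finite set of values of $\varphi_c$ outside the $c$-gaps. Let $E\subset[0,1]^n$ consist of the points with at most $\rho$ coordinates outside $V$. It is a finite union of $\rho$-dimensional cubes.

Take a small $\eta<\sigma/2$. For sufficiently small $\eta'>0$, there is a $(1+\eta)$-Lipschitz map $\psi:[0,1]\to[0,1]$, within $\eta$ of the identity, which sends the $\eta'$-neighbourhood of each $v\in V$ to $v$. Put $\chi=\max\{0,1-\operatorname{dist}(\cdot,E)/\eta'\}$, so that $\psi(p)\in E$ whenever $\chi(p)>0$. For an affine map $B:\mathbb R^n\to\mathbb R^m$, define

$$\widetilde L=L\circ\psi+\chi\cdot(B\circ\psi).$$

Its range lies in $\operatorname{ran}L\cup\{Lp+sBp:p\in E,\ 0\le s\le1\}$. So if $\eta$ and then $B$ are small, $\widetilde L$ belongs to $\mathcal L_0$ and is close to $L$.

We claim that almost every $B$ satisfies

$$Lp+Bp\notin\operatorname{ran}L,\qquad Lp+Bp\ne Lp'+sBp'\tag{2.4}$$

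for all $p\in E$, $p'\in E\setminus\{p\}$ and $s\in[0,1]$. Regard $B$ as an $m\times(n+1)$ matrix. A violation is an equation $B\xi=y$, where $\xi\ne0$ and $y$ are Lipschitz functions of $2\rho+1=m-1$ real parameters. Solving for one column of $B$ shows that the violating matrices lie in countably many Lipschitz images of subsets of $\mathbb R^{mn+m-1}$. This proves the claim.

By (2.4), if $p\in E$ and $\widetilde Lp'=\widetilde Lp$, then $\psi(p')=\psi(p)$, and hence $\|p'-p\|<\sigma$. Thus (2.3) holds with $\widetilde L$ whenever at most $\rho$ coordinates of $t$ lie in $c$-gaps. Making this perturbation for each $c$ proves density.

By Baire's theorem, some tuple lies in every $\mathcal G_{1/k}$. For each $t$, one colour works for infinitely many $k$, so the corresponding fibre is $\{t\}$. Finally, put $\tau(s)=s+\sum_c\varphi_c(s)$. Each $\varphi_c\circ\tau^{-1}$ is $1$-Lipschitz. The maps $h_c=L_c\circ\varphi_c\circ\tau^{-1}$, rescaled to the given cube, have the required property. □

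## 3 Main Results

We begin with a smooth construction.

**Theorem 3.1.** *Let $N\ge2$ and $\dim H\ge N+1$. A set $S\subset(0,1)^N$ equals $\Lambda$ for some nonexpansive $T_1,\dots,T_N:H\to H$ if and only if it is $F_\sigma$. The mappings $I-T_j$ can be chosen to be gradients of $C^\infty$ convex functions.*

*Proof.* Necessity is Lemma 2.2. For sufficiency, write $z=(z^1,\dots,z^N)\in\mathbb R^N$ and put

$$M_1z=z,\qquad M_2z=(z^1-1)e_1-e_2,\qquad M_jz=-e_j\quad(j\ge3).$$

The unique fixed point $z(\lambda)$ of $K_\lambda$ is given by

$$z^j=\frac{\lambda_j}{\lambda_1}\quad(j\ge2),\qquad\frac1{z^1}=\frac1{z^2}+1-\lambda_1.$$

The map $\lambda\mapsto z(\lambda)$ is continuous and injective, and $S$ is $\sigma$-compact. Lemma 2.5, with $J=\{1\}$ and $X_1=z(S)$, gives $\Lambda=S$ in $\mathbb R^{N+1}$. In a larger space, let the convex functions be independent of the remaining coordinates. □

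The next theorem requires no smoothness. We write $\mathcal H^1$ for one-dimensional Hausdorff measure.

**Theorem 3.2.** *Let $\dim H\le2$, and let $\Sigma$ be the solvability set of a system (1.1) or (2.1). If $U\subset\mathcal R$ is open and $\mathcal H^1(U\setminus\Sigma)=0$, then $U\subset\Sigma$.*

*Proof.* Suppose that $\mu^0\in U\setminus\Sigma$. Since $\Sigma$ is dense in $U$, Lemma 2.4 applies. We reach a contradiction in four steps.

**Step 1.** *The theorem holds on a line.*

A solution with $x=y$ has $a_i+f_i=0$, so it is a solution for every $\mu$. If $\dim H\le1$, Lemma 2.4 shows that all solutions have $x=y$. This gives $\mu^0\in\Sigma$, a contradiction.

**Step 2.** *Reduction of the plane to a line.*

Let $\dim H=2$. Replacing $A_i$ by $A_i-\alpha_ie$ and $F_i$ by $F_i+\alpha_ie$, we may assume that $\alpha_i=0$. Identify $e^\perp$ with $\mathbb R$. For $B\in\{A_1,A_2,F_1,F_2\}$ and $\xi\in e^\perp$, put

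$$B^\flat\xi=\{a\in e^\perp:a\in B(\xi+te)\text{ for some }t\in\mathbb R\}.$$

If $a\in Bx$ and $a\perp e$, then $a\in B(x+te)$ for all $t\ge0$. This follows from maximality, because $\langle a-a',e\rangle\ge0$ for every $a'\in\operatorname{ran}B$. Also, $\{\xi:a\in B^\flat\xi\}$ is an interval, possibly empty, because $B^{-1}a$ is convex.

The operator $A_i^\flat$ is monotone and $F_i^\flat$ is $\zeta_i$-ism. Extend them to a maximal monotone $\bar A_i$ on $\mathbb R$ and a $\zeta_i$-ism mapping $\bar F_i:\mathbb R\to\mathbb R$. Call a solution of the resulting system on $\mathbb R$ *liftable* if its four graph points belong to the graphs of the operators $B^\flat$. By Lemma 2.4 and the preceding paragraph, $\mu\in\Sigma$ exactly when there is a liftable solution for $\mu$.

By Step 1, the system on $\mathbb R$ has a solution $(\xi,\eta)$ for $\mu^0$. Let $a_i,f_i$ be its values. We have $\xi\ne\eta$. Otherwise it would be a solution for every $\mu$. By Lemma 2.3, a liftable solution would then have equal components too, and would be a solution for $\mu^0$. Hence $a_1+f_1$ and $a_2+f_2$ are nonzero and have opposite signs.

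The intervals

$$\begin{aligned}\bar I&=\{t:a_1\in\bar A_1(\xi+t),\ f_2=\bar F_2(\xi+t)\},\\ \bar J&=\{t:a_2\in\bar A_2(\eta+t),\ f_1=\bar F_1(\eta+t)\}\end{aligned}$$

contain $0$. Define intervals $I\subset\bar I$ and $J\subset\bar J$ in the same way from the operators $B^\flat$. Since $\mu^0\notin\Sigma$,

$$I\cap J=\emptyset.\tag{3.1}$$

**Step 3.** *The point $0$ is not interior to $\bar J-\bar I$.*

Suppose that it is. For small $|\varepsilon|$, choose $t\in\bar I$ and $t'\in\bar J$ with $t'-t=\varepsilon(\eta-\xi)$. Then $(\xi+t,\eta+t')$ is a solution for $(1+\varepsilon)\mu^0$, with the same values $a_i,f_i$. If this parameter lies in $\Sigma$, Lemma 2.3 gives $\varepsilon(\eta-\xi)\in J-I$.

Since $\mathcal H^1(U\setminus\Sigma)=0$, this happens for values of $\varepsilon$ of both signs. So the interval $J-I$ contains $0$, contrary to (3.1).

After reflecting the line if necessary, we therefore have $\bar I\subset(-\infty,0]$ and $\bar J\subset[0,\infty)$.

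**Step 4.** *We have $0\in I\cap J$.*

Parametrize the graph of $\bar A_2$ as $(\eta(s),a_2(s))$, where $\eta(s)+a_2(s)=s$. Both functions are continuous and nondecreasing, and so is $f_1(s)=\bar F_1\eta(s)$. Let $s_0=\eta+a_2$. For $s$ near $s_0$, the pair $(\xi,\eta(s))$ is a solution for

$$\mu(s)=\left(\frac{\eta(s)-\xi}{a_1+f_1(s)},\ \frac{\xi-\eta(s)}{a_2(s)+f_2}\right)\in U.$$

The two denominators are nondecreasing and have opposite signs. Hence the continuous function

$$R(s)=\frac{\mu_1(s)}{\mu_2(s)}=\frac{|a_2(s)+f_2|}{|a_1+f_1(s)|}$$

is monotone. It is constant on an interval exactly when $a_2(s)$ and $f_1(s)$ both are.

Fix $s_1<s_0$ close to $s_0$. Then $R(s_1)\ne R(s_0)$, since otherwise $s_1-s_0\in\bar J$. For each value strictly between $R(s_1)$ and $R(s_0)$, take the smallest $s\in(s_1,s_0)$ at which $R$ attains it. The corresponding points $\mu(s)$ form a set of positive $\mathcal H^1$-measure, because the locally Lipschitz function $\mu_1/\mu_2$ maps this set onto an interval. So $\mu(s)\in\Sigma$ for one such $s$.

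By Lemma 2.3, a liftable solution for $\mu(s)$ has the form $(\xi+t,\eta(s)+t)$, with values $a_1,a_2(s),f_1(s),f_2$. Thus $t\in I$, and so $t\le0$. If $t<0$, then $a_2(\cdot)$ and $f_1(\cdot)$ are constant on $[s+t,s]$, contrary to the minimality of $s$. Hence $0\in I$.

Now keep $(\eta,a_2)$ fixed, move to the right along the graph of $\bar A_1$, and use the largest points of the level sets. The same argument gives $0\in J$. This contradicts (3.1). □

**Corollary 3.3.** *Fix $H$ and $\zeta_1,\zeta_2>0$. Every solvability set of (1.1) is an $F_\sigma$ subset of $\mathcal R$. All such subsets occur if and only if $\dim H\ge3$. In that case one may take $C=H$, $G_1=G_2=0$, and $F_1,F_2$ gradients of $C^\infty$ convex functions. Moreover, $d(2)=3$.*

*Proof.* Use Lemma 2.2, Theorem 3.1 and (1.3). By Theorem 3.2, the complement of a solvability set has no isolated point when $\dim H\le2$. □

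We turn to (1.4). For the lower bound we cut the cycle in two places. The resulting product structure is familiar from communication complexity.

**Theorem 3.4.** *Let $N\ge2$ and $Q=[a,b]^N\subset(0,1)^N$, and let $S\subset Q$ be a hereditarily indecomposable continuum of dimension $N-1$. If nonexpansive mappings $T_1,\dots,T_N$ on $\mathbb R^d$ satisfy $\Lambda\cap Q=S$, then $d\ge\lfloor N/2\rfloor-1$.*

*Proof.* **Step 1.** *A compactum of cycles.*

Split $\lambda=(\lambda',\lambda'')$ into its first $\lfloor N/2\rfloor$ and last $\lceil N/2\rceil$ coordinates, and write $K_\lambda=K''_{\lambda''}K'_{\lambda'}$. For $R\in\mathbb N$, consider the compactum

$$Z=\{(\lambda,x,y):\lambda\in Q,\ \|x\|\le R,\ y=K'_{\lambda'}x,\ x=K''_{\lambda''}y\}.$$

As $R$ varies, the projections of these sets to $Q$ have union $S$. By Lemma 2.6(i), we can fix $R$ for which the projection has dimension $N-1$. Its fibres are homeomorphic to the convex sets $Fix(K_\lambda)\cap\{\|x\|\le R\}$. Lemma 2.6(v) gives $\dim Z\ge N-1$.

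**Step 2.** *The fibres over $(x,y)$.*

Factor the map $(\lambda,x,y)\mapsto(x,y)$ as $\ell\circ\pi$, with $\pi:Z\to Y$, by Lemma 2.6(iv). Then $\dim Y\le2d$ by Lemma 2.6(ii).

For fixed $(x,y)$, the conditions on $\lambda'$ and $\lambda''$ are independent. So each fibre of $\pi$ has the form $A'\times A''\times\{(x,y)\}$, where $A',A''$ are continua and $A'\times A''\subset S$.

One of $A',A''$ is a point. Otherwise, cover $A'$ by two proper closed subsets $A_1',A_2'$ and fix $p\in A''$. The sets $(A_i'\times A'')\cup(A'\times\{p\})$ would be two proper subcontinua with union $A'\times A''$.

**Step 3.** *An upper bound for $\dim Z$.*

Fix $\varepsilon>0$. Let $W'$ and $W''$ be the sets of points of $Y$ for which $\operatorname{diam}A'\ge\varepsilon$ and $\operatorname{diam}A''\ge\varepsilon$, respectively. They are closed by compactness and disjoint by Step 2. Choose a continuous $u:Y\to[-1,1]$ equal to $1$ on $W'$ and to $-1$ on $W''$. Using its positive and negative parts, define

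$$g(z)=\big(\pi z,\ u^+(\pi z)\lambda',\ u^-(\pi z)\lambda''\big),\qquad z=(\lambda,x,y)\in Z.$$

Every fibre of $g$ has diameter at most $2\varepsilon$.

The part of $g(Z)$ where $u=0$ embeds in $Y$. The part where $u\ge1/i$ is homeomorphic to a compact set of pairs $(\pi z,\lambda')$. On this set the map $(\pi z,\lambda')\mapsto(x,\lambda')$ is light, because $(x,\lambda')$ determines $y$ and $\ell$ is light. So this part has dimension at most $d+\lfloor N/2\rfloor$. Using $(y,\lambda'')$ instead, we see that the part where $u\le-1/i$ has dimension at most $d+\lceil N/2\rceil$.

Lemma 2.6(i) and (iii) now give

$$N-1\le\dim Z\le\max\{2d,\ d+\lceil N/2\rceil\},$$

and the assertion follows. □

In the proof of Theorem 3.1, one point of the cycle determines all the weights, which is impossible in fewer than $N$ dimensions. However, Lemma 2.5 allows the determining point to depend on $\lambda$. We exploit this by the device of a shared sum, known from hat-guessing puzzles.

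**Theorem 3.5.** *For every $N\ge2$, $d(N)\le\frac{15}{16}N+19$.*

*Proof.* For $N<16$ this follows from Theorem 3.1. Otherwise write $N=8n+r$ with $n\ge1$ and $8\le r\le15$, and put $m=2\lfloor n/4\rfloor+2$. Fix $Q=[a,b]^N\subset(0,1)^N$ and an $F_\sigma$ set $S\subset Q$.

**Step 1.** *The mappings.*

Divide the indices, in their natural order, as

$$B_1,\ j_1,\ B_2,\ j_2,\ \dots,\ B_8,\ j_8,\ j_9,\dots,j_r.$$

Each $B_i$ is a block of $n$ indices, with weight vector $\beta_i\in[a,b]^n$. Each $j_i$ is a single index, with weight $\nu_i$.

Choose $v_1,\dots,v_8$ spanning $\mathbb R^7$ with $\sum_iv_i=0$. We work with points

$$z=(w,w',p,y)\in\mathbb R^r\times\mathbb R^r\times(\mathbb R^7\otimes\mathbb R^n)\times\mathbb R^m.$$

For the $l$th index of $B_i$, let $M$ be the constant $-(0,0,v_i\otimes e_l,0)$. Thus the block $B_i$ adds $v_i\otimes\beta_i$ to $p$. For the single indices, put

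$$M_{j_i}z=\big(w-e_i,\ \tfrac12w'-e_i,\ p,\ y-\delta\psi_i(w,w',p)\big).$$

Here $\psi_i=0$ unless $i\in\{1,3,5,7\}$. The remaining $\psi_i$ are Lipschitz maps, chosen in Step 3 independently of $\delta$.

For small $\delta>0$, each $I-M_{j_i}$ is a strict contraction. So all the mappings are $\frac12$-ism, and there is a unique $\lambda$-cycle, which depends continuously on $\lambda\in Q$. Its components $w,w',p$ do not depend on $\delta$ or the $\psi_i$. For $1\le i\le8$, let $z^{(i)}(\lambda)$ be the point of the cycle at which $M_{j_i}$ is evaluated.

**Step 2.** *What $z^{(i)}$ determines.*

For this paragraph only, relabel the single indices and the coordinates of $w,w'$ cyclically, so that $j_i$ comes first. At $z^{(i)}$ we have

$$w_l=\frac{\nu_l\prod_{k>l}(1-\nu_k)}{1-\prod_k(1-\nu_k)},\qquad w_l'=\frac{\nu_l\prod_{k>l}(1-\nu_k/2)}{1-\prod_k(1-\nu_k/2)}.$$

Consequently,

$$\nu_l=2\left(\frac{w'_l}{w'_{l+1}}-\frac{w_l}{w_{l+1}}\right)\quad(l<r),\qquad\frac1{\nu_r}=1+\frac{w_{r-1}}{\nu_{r-1}w_r}.$$

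So $(w,w')$ determines $\nu=(\nu_1,\dots,\nu_r)$ smoothly.

Return to the original labels, and put

$$\gamma_i=1-\nu_i\ \ (i\le7),\qquad\gamma_8=\prod_{k\ge8}(1-\nu_k),\qquad\theta=\gamma_1\cdots\gamma_8\in(0,1).$$

Let $\pi_i=\gamma_1\cdots\gamma_{i-1}$ and $b_i=\beta_i/\pi_i$. The $p$-components satisfy $p^{(i)}=\gamma_{i-1}p^{(i-1)}+v_i\otimes\beta_i$, with indices modulo $8$. Therefore

$$p^{(i)}=\frac{\pi_i}{1-\theta}\Big(\sum_{l\le i}v_l\otimes b_l+\theta\sum_{l>i}v_l\otimes b_l\Big).\tag{3.2}$$

Let $\kappa_i\in\mathbb R^8$ have its first $i$ entries equal to $\theta$ and the others equal to $1$. The vectors $\kappa_1,\dots,\kappa_8$ form a basis, so we can write uniquely

$$(b_1,\dots,b_8)=\sum_{i=1}^8\kappa_i\otimes s_i,\qquad s_i\in\mathbb R^n.$$

The data $(\nu,s_1,\dots,s_8)$ determine $\lambda$. For fixed $\nu$, the linear map (3.2) is onto, and its kernel is $\kappa_i\otimes\mathbb R^n$. Hence the components $(w,w',p)$ of $z^{(i)}$ determine $\nu$ and all $s_l$ with $l\ne i$. This dependence is smooth near the compact set of values attained for $\lambda\in Q$, so it is Lipschitz on that set.

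**Step 3.** *The choice of $\psi_i$.*

Put

$$t=t(\lambda)=s_2+s_4+s_6+s_8.$$

Take $h_1,\dots,h_4$ from Lemma 2.7 on a cube containing $t(Q)$, and set $h_0=h_4$ and $\gamma_0=\gamma_8$. By Step 2, both $\nu$ and $t$ are Lipschitz functions of the components $(w,w',p)$ of $z^{(2c-1)}$. So we may define

$$\psi_{2c-1}=\frac{h_c(t)-\gamma_{2c-1}\gamma_{2c-2}\,h_{c-1}(t)}{\nu_{2c-1}},\qquad c=1,\dots,4,$$

on the attained values, and extend these maps by Kirszbraun's theorem.

The $y$-components of the cycle satisfy

$$y^{(2c)}=\gamma_{2c-1}\gamma_{2c-2}\,y^{(2c-2)}+\delta\nu_{2c-1}\psi_{2c-1},\qquad y^{(0)}=y^{(8)}.$$

The unique solution of these equations is $y^{(2c)}=\delta h_c(t)$.

**Step 4.** *Conclusion.*

Given $\lambda\in Q$, choose $c$ such that $t(\lambda)$ is the only point of its fibre under $h_c$. Suppose that $\tilde\lambda\in Q$ and $z^{(2c)}(\tilde\lambda)=z^{(2c)}(\lambda)$. By Step 2, the two parameters have the same $\nu$ and the same $s_l$ for $l\ne2c$. By Step 3, they have the same $t$, hence the same $s_{2c}$. Thus $\tilde\lambda=\lambda$.

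Apply Lemma 2.5 with $J=\{j_2,j_4,j_6,j_8\}$ and $X_{j_{2c}}=z^{(2c)}(S)$. For $\lambda\in Q$, the new mappings have a cycle exactly when $z^{(2c)}(\lambda)\in z^{(2c)}(S)$ for all four values of $c$. By the preceding paragraph, this means $\lambda\in S$. The dimension used is

$$2r+7n+m+1\le\tfrac{15}{16}N+\tfrac{17}{16}r+3<\tfrac{15}{16}N+19.\qquad\square$$

Theorems 3.1, 3.4 and 3.5, together with Lemma 2.6(vi), prove (1.4). We next show that, in finite dimension, $C^\infty$ cannot be replaced by real analytic in Theorem 3.1.

**Proposition 3.6.** *Let $T_1,\dots,T_N:\mathbb R^d\to\mathbb R^d$ be nonexpansive and real analytic, and put $R_j=\overline{\operatorname{ran}}(I-T_j)$. Then*

$$\Lambda=\Big\{\lambda\in(0,1)^N:0\in\sum_j\lambda_j\operatorname{ri}R_j\Big\},$$

*where $\operatorname{ri}$ denotes relative interior. In particular, $\Lambda$ is convex.*

*Proof.* In $\mathbb R^d$, the range of a maximal monotone operator has convex closure and contains the relative interior of that closure [15, Theorem 12.41]. Bauschke and Moursi [16] proved that averaged mappings $V_j$ satisfy

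$$\overline{\operatorname{ran}}(I-V_N\cdots V_1)=\overline{\textstyle\sum_j\operatorname{ran}(I-V_j)}.$$

So for $M=I-K_\lambda$ and $R=\overline{\operatorname{ran}}M$ we have $\sum_j\lambda_j\operatorname{ri}R_j=\operatorname{ri}R\subset\operatorname{ran}M$. This gives one inclusion.

Suppose that $Mx=0$ but $0\notin\operatorname{ri}R$. Choose $e$ such that $\langle\cdot,e\rangle$ is nonpositive and not identically zero on $R$. For $t\ge0$,

$$\tfrac12\|M(x+te)\|^2\le t\langle M(x+te),e\rangle\le0.$$

By analyticity, $M(x+te)=0$ for all real $t$. Monotonicity gives $\langle Mz,z-x-te\rangle\ge0$ for all $z$ and $t$. Hence $\langle Mz,e\rangle=0$ for all $z$, a contradiction.

Convexity of $\Lambda$ follows from the identity $\alpha D+\beta D=(\alpha+\beta)D$, valid for convex $D$ and $\alpha,\beta>0$. □

Finally, we return to the hybrid method.

**Corollary 3.7.** *Let $\dim H\ge3$ and let $S\subset\mathcal R$ be $F_\sigma$. There is a system (1.1) with $C=H$ and the following property. Let $u,x_1\in H$, and let $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then, for $\mu\in\mathcal R$, the sequence*

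$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)\Gamma_\mu x_n$$

*converges strongly if and only if $\mu\in S$.*

*Proof.* Choose the system with $\Sigma=S$ by Corollary 3.3. The iteration is the case of [3, Theorem 3.1] with a trivial mixed equilibrium problem, $T_i=F=I$ and a constant viscosity term. So it converges for $\mu\in S$. Conversely, a strong limit is a fixed point of $\Gamma_\mu$. □

**Example 3.8.** By Corollary 3.3, some smooth system (1.1) in $\mathbb R^3$ is solvable for every $\mu\in\mathcal R$ except the pair $(\zeta_1/4,\zeta_2/4)$ proposed in [3]. By Theorem 3.2, no system in $\mathbb R^2$ behaves in this way.

A segment, however, can be exceptional in the plane. On $\mathbb R$, take $M_1z=z$ and $M_2z=-1$, so that the cycle starts at $z_0=\lambda_2/\lambda_1$. Lemma 2.5, with $J=\{1\}$ and $X_1=\mathbb R\setminus\{1\}$, gives mappings on $\mathbb R^2$ for which $\Lambda=\{\lambda:\lambda_1\ne\lambda_2\}$. Thus zero length cannot be replaced by finite length in Theorem 3.2.
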